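# NECESSARY GEOMETRIC CONDITIONS FOR ITERATIVE REGULARIZATION OF VARIATIONAL INEQUALITIES WITH PREASSIGNED PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far uniform convexity can be relaxed in the iterative regularization method of Alber, Kartsatos and Litsyn for bounded monotone variational inequalities. All spaces are reflexive, smooth and strictly convex. With preassigned parameters, an a priori bound for the iterates, uniform over operators of a given growth, is possible only if the norm is uniformly convex. In Banach function spaces over nonatomic measures, convergence for every individual problem already forces uniform convexity. In these spaces, and for parameters of power type, the known condition on the modulus of smoothness of the dual is exact. In general spaces, convergence for every problem forces superreflexivity. If the parameters are instead chosen by backtracking, the method converges, with perturbed data, for every locally uniformly convex norm.

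*Mathematics Subject Classification.* 47J20, 47H05, 46B20, 65K15.

*Key words and phrases.* Iterative regularization, variational inequalities, duality mapping, uniform convexity, superreflexivity, perturbed constraints.

## 1. Introduction and previous results

Let $B$ be a real reflexive, smooth and strictly convex Banach space of dimension at least two. The normalized duality mapping $J:B\to B^*$ is then a bijection, and its inverse $J^*$ is norm-to-weak continuous. We write $\|\cdot\|$ for the norms of both $B$ and $B^*$. Let $\rho_{B^*}$ be the modulus of smoothness of $B^*$, and put
$$\varkappa(\tau)=\rho_{B^*}(\tau)/\tau .$$
This function is nondecreasing with values in $(0,1]$, and $B$ is uniformly convex if and only if $\varkappa(0+)=0$.

Given a maximal monotone operator $A$ and a closed convex set $\Omega\subset\operatorname{int}D(A)$, we seek $z\in\Omega$ and $w\in Az$ with
$$\langle w,v-z\rangle\ge0\qquad\forall v\in\Omega. \tag{1}$$
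A right-hand side can be absorbed in $A$. We assume that (1) is solvable and denote its solution of minimal norm by $x^*$.

At step $n$ one knows a closed convex set $\Omega_n\subset\operatorname{int}D(A)$. One computes the metric projection $\bar x_n$ of $x_n$ onto $\Omega_n$ and an approximate value $\tilde y_n$ of $A$ at $\bar x_n$. The errors satisfy
$$\mathcal H(\Omega_n,\Omega)\le\Delta_n,\qquad \|\tilde y_n-y_n\|\le\Delta_n\zeta(\|\bar x_n\|)\quad\text{for some }y_n\in A\bar x_n. \tag{2}$$
Here $\mathcal H$ is the Hausdorff distance and $\zeta$ is nondecreasing. We assume that $A$ is bounded on bounded subsets of $\Omega\cup\bigcup_n\Omega_n$, and call such data a *problem*. The method of Alber, Kartsatos and Litsyn [1] is
$$Jx_{n+1}=Jx_n-\varepsilon_nd_n,\qquad d_n=\tilde y_n+\alpha_nJ\bar x_n+k_nj_n, \tag{3}$$
$$k_n=\alpha_n+\alpha_n\|\bar x_n\|+\|\tilde y_n\|,\qquad j_n=\frac{J(x_n-\bar x_n)}{\|x_n-\bar x_n\|},$$
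with $j_n=0$ if $x_n=\bar x_n$. A *trajectory* is a sequence obeying (3) for some admissible choice of the $\tilde y_n$. For exact data, $\Omega=B$ and $A=\partial\phi$, the method becomes
$$Jx_{n+1}=\pi_nJx_n-\varepsilon_ny_n,\qquad y_n\in\partial\phi(x_n),\qquad \pi_n=1-\alpha_n\varepsilon_n. \tag{4}$$

Iterative regularization goes back to Bruck [5] and Bakushinskii [4], who worked in Hilbert spaces. The theorem of [1] concerns uniformly convex spaces and preassigned parameters. It proves an a priori bound for trajectories started at a sufficiently late index, and then their strong convergence. Its assumptions include $\sum\alpha_n\varepsilon_n=\infty$, a slow variation condition on $\alpha_n$, and
$$\frac{\rho_{B^*}(\varepsilon_n)}{\alpha_n\varepsilon_n}\to0. \tag{5}$$

Later treatments of this explicit scheme, such as [3, 9], retain uniform convexity. We know of no earlier result showing that it is needed. The closest lower bounds are of two kinds. Srebro, Sridharan and Tewari [18] relate *online* optimization to martingale type, but there the functional changes at every step. Oracle lower bounds [16, 14] fix the number of steps before the functional; see [7] for recent work on oracle complexity. Both kinds of bound are stable under renorming, so neither can detect uniform convexity of a given norm.

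The contributions of this paper are as follows.

1. A uniform a priori bound is possible only in uniformly convex spaces. For a class of spaces containing all nonatomic function spaces, the same is true of convergence for every problem.
2. In that class, (5) is necessary and sufficient for parameters of power type with $\sum\alpha_n\varepsilon_n=\infty$.
3. If $B$ is not superreflexive, any preassigned parameters produce unbounded iterates for some smooth convex functional that attains its minimum.
4. These obstructions come from preassigning the parameters. With backtracking, local uniform convexity suffices.

Several tools are borrowed. For item 3 we combine James's characterization of superreflexivity [15] with the resisting oracle technique [16] and local smoothing (cf. [14]). For item 4 we use the Lyapunov functional and penalty estimate of [1] and Bruck's averaging argument [6]. That slow variation can be dispensed with was shown for Hilbert space flows in [10]. Line searches in Banach spaces have been used for other methods, for example in [8] for Lipschitz operators.

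## 2. Main results

A *schedule* is a pair of sequences, indexed by $n\ge2$, with
$$0<\alpha_n<1,\qquad 0<\varepsilon_n\le1,\qquad \alpha_n\to0,\qquad \sum\varepsilon_n=\infty .$$
Apart from finitely many terms, all parameters allowed in [1] are of this kind.

A schedule is *convergent* if, for every problem with $\Delta_n/\alpha_n\to0$ and every $R$, there is $N_0$ such that all trajectories started at an index $N\ge N_0$ with $\|x_N\|\le R$ converge strongly to $x^*$.

A *test functional* is a convex $\phi:B\to\mathbb R$ with Lipschitz constant at most $5$ and $\phi\ge\phi(0)=0$. For such a functional $x^*=0$. A schedule *admits an a priori bound* if there are $N$ and $K$ such that $\sup_n\|x_n\|\le K$ for all test functionals and all trajectories of (4) with $x_N=0$.

We call $B$ *mixing* if it has surjective linear isometries $U_i$ such that $U_ix\to0$ and $U_i^{-1}x\to0$ weakly for every $x$. Every reflexive Banach function space over a nonatomic $\sigma$-finite measure is mixing. Indeed, its functionals are integrals, and one can multiply by $\pm1$-valued functions that tend weak$^*$ to zero in $L^\infty$. This covers reflexive Lebesgue, Orlicz, Lorentz and variable exponent spaces. By permuting coordinates one sees that reflexive spaces of the form $\ell^2(X)$, or with a 1-symmetric basis, are mixing too.

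**Theorem 1.** *Consider the following statements.*

1. *$B$ is uniformly convex.*
2. *Some schedule admits an a priori bound.*
3. *Some schedule is convergent.*

*Statements 1 and 2 are equivalent and imply 3. If $B$ is mixing, all three are equivalent. More precisely, if $B$ is mixing and not uniformly convex, then for every schedule there is one test functional such that, for every $N$, (4) has an unbounded trajectory with $x_N=0$.*

**Theorem 2.** *Let $B$ be mixing, and let $\alpha_n=n^{-a}$, $\varepsilon_n=n^{-b}$ with $a,b>0$ and $a+b\le1$. This schedule is convergent if and only if (5) holds. If (5) fails, there is one test functional such that, for every $N$, (4) has a trajectory with $x_N=0$ that does not converge strongly.*

**Theorem 3.** *Suppose that $B$ is not superreflexive. For every schedule and every $x_0\in B$ there is a convex functional $\phi$ such that*

1. *$\phi$ attains its minimum;*
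2. *$\phi$ has a uniformly continuous Fréchet derivative, and $\|\phi'\|\le1$;*
3. *for every $N$, the trajectory of (4) with $x_N=x_0$ is unbounded.*

*Consequently, a reflexive space has an equivalent smooth, strictly convex norm with a convergent schedule if and only if it is superreflexive.*

Recall that $B$ is *locally uniformly convex* if $\|v_n\|\to\|v\|$ and $\|v_n+v\|\to2\|v\|$ imply $v_n\to v$.

**Theorem 4.** (a) *Let $B$ be uniformly convex. Every schedule with nonincreasing $\alpha_n$ that satisfies $\sum\alpha_n\varepsilon_n=\infty$ and (5) is convergent and admits an a priori bound.*

(b) *Let $B$ be locally uniformly convex. Let $\hat\alpha_n\in(0,1)$ be nonincreasing, with $\hat\alpha_n\to0$ and $\sum\hat\alpha_n=\infty$. Start (3) at the index $N$ and put*
$$t_N=N,\qquad \alpha_n=\hat\alpha_{\lfloor t_n\rfloor},\qquad t_{n+1}=t_n+\varepsilon_n,$$
*where $\varepsilon_n$ is the largest $\varepsilon\in\{1,\frac12,\frac14,\dots\}$ with*
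$$\langle d_n,\;x_n-J^*(Jx_n-\varepsilon d_n)\rangle\le\alpha_n^2. \tag{6}$$
*For every problem with $\Delta_n/\hat\alpha_n\to0$ and every $R$ there is $N_0$ such that $x_n\to x^*$ strongly whenever $N\ge N_0$ and $\|x_N\|\le R$.*

Part (a) is a variant of the theorem of [1], and supplies the sufficiency statements in Theorems 1–3. The test (6) needs no additional values of $A$ and no additional projections. Every reflexive space has an equivalent smooth, locally uniformly convex norm [11, Chapter VII], so (b) applies to every reflexive space after renorming.

## 3. Auxiliary lemmas

**Lemma 1.** *Fix a schedule and an index $N$. Put $W_N=0$ and $W_{n+1}=\pi_nW_n+\varepsilon_n$.*

(a) *$W_n\to\infty$.*

(b) *Given $\lambda_N>0$ and $\theta>0$, there is $\nu\in(0,\theta]$ such that the sequence $\lambda_{n+1}=\pi_n\lambda_n-\nu\varepsilon_n$ takes the value $0$, and is positive and decreasing until then.*

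(c) *For $|\beta|\le1/2$ put $s_N=0$, $\chi_N=1$, and*
$$s_{n+1}=\pi_ns_n-\varepsilon_n(\chi_n+\beta),\qquad \chi_{n+1}=\operatorname{sign}s_{n+1}.$$
*Let $T(\beta)\le\infty$ be the first $n>N$ with $s_n=0$. Then $T$ takes arbitrarily large finite values.*

*Proof.* (a) Fix $K>0$ and put $m_n=\min\{W_n,K\}$. Once $\alpha_n\le1/(2K)$, we have $W_{n+1}\ge\pi_nm_n+\varepsilon_n\ge m_n+\varepsilon_n/2$. Since $\sum\varepsilon_n=\infty$, eventually $m_n=K$.

(b) We have $\lambda_M=\lambda_N\prod_{N\le n<M}\pi_n-\nu W_M$. For large $M$, the solution $\nu$ of $\lambda_M=0$ lies in $(0,\theta]$. All earlier terms are positive, since a nonpositive term is followed only by negative ones.

(c) For $n<T(\beta)$, the numbers $s_n$ and $\chi_n+\beta$ do not have opposite signs. Hence $|s_{n+1}|\le\max\{|s_n|,3/2\}$, and so $|s_n|\le3/2$.

For fixed $\chi_N,\dots,\chi_{n-1}$, the number $s_n$ is affine in $\beta$ with slope $-W_n\ne0$. Thus $T$ takes each finite value at only finitely many points. If its finite values were bounded, then $T=\infty$ on some nondegenerate interval. By induction, each $s_n$ with $n>N$ would be affine and of constant sign on that interval. Its slope is $-W_n\to-\infty$, contradicting $|s_n|\le3/2$. □

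**Lemma 2.** *Let $0<\tau\le1/2$ and $0<\theta\le\varkappa(\tau)/100$. There are unit vectors $e,g\in B^*$ with the following properties. For any $|\beta|\le1/2$ and $0<\nu\le\theta$, put*
$$g_{\pm1}=(\beta\pm1)g-\theta e,\qquad \psi=\max\{0,\;g_1,\;g_{-1},\;\nu e\}, \tag{7}$$
*and let $x=J^*(\lambda e+sg)$ with $\lambda\ge0$. Then:*

(a) *$\lambda\le\|x\|\le\lambda+|s|$, and $\langle e,x\rangle\ge\lambda-|s|$ if $\lambda\ge|s|$.*

(b) *If $s=0$, then $\langle g,x\rangle=0$, $\psi(x)=\nu\lambda$ and $\nu e\in\partial\psi(x)$.*

(c) *If $s\ne0$, $|s|\ge16\tau\lambda$ and $\chi=\operatorname{sign}s$, then $\chi\langle g,x\rangle>0$, $\psi(x)>0$ and $g_\chi\in\partial\psi(x)$.*

*Proof.* Writing the norms in the definition of $\rho_{B^*}$ as suprema gives Lindenstrauss's formula
$$\rho_{B^*}(\tau)=\sup\{\|c\|+\tau\|v\|-1:\ c,v\in B,\ \|c\pm v\|\le1\}.$$
Choose $c,v$ giving at least half of this supremum, and put $\eta=1-\|c\|$. Then
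$$0\le\eta\le\tau\|v\|\le\tfrac12,\qquad \|v\|\ge\varkappa(\tau)/2\ge50\theta.$$

Let $e=Jc/\|c\|$. From $\langle e,c\pm v\rangle\le1$ we get $|\langle e,v\rangle|\le\eta$. For real $t$, the norm $\|v-tc\|$ is at least $\|v\|-|t|\|c\|$, and also at least $|t|\|c\|-\eta$. Averaging these bounds gives $\|v-tc\|\ge\|v\|/4$. By the Hahn–Banach theorem there is a unit functional $g$ with $\langle g,c\rangle=0$ and $\langle g,v\rangle\ge\|v\|/4$.

Since $J^*e=c/\|c\|$, assertion (b) follows. Evaluating $\lambda e+sg$ at $J^*e$ gives $\|x\|\ge\lambda$. The rest of (a) follows from the triangle inequality and
$$\lambda\langle e,x\rangle=\|x\|^2-s\langle g,x\rangle\ge\|x\|(\|x\|-|s|).$$

Under the assumptions of (c),
$$\|x\|\ge\langle\lambda e+sg,\;c+\chi v\rangle\ge\lambda(1-2\eta)+\frac{|s|\|v\|}4\ge\lambda+\frac{|s|\|v\|}8\ge\lambda+6\theta|s|.$$
Therefore $(\lambda+6\theta|s|)\|x\|\le\|x\|^2\le\lambda\|x\|+s\langle g,x\rangle$, which gives $\chi\langle g,x\rangle\ge6\theta\|x\|>0$. It follows that
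$$\langle g_\chi,x\rangle\ge2\theta\|x\|,\qquad \langle g_{-\chi},x\rangle\le-2\theta\|x\|,\qquad \nu\langle e,x\rangle\le\theta\|x\|.$$
So the maximum in (7) is positive at $x$ and is attained by $g_\chi$. □

A *loop* starting at $N$ consists of a weakly continuous test functional $\psi$ and a finite trajectory $x_N,\dots,x_M$ of (4) for $\psi$, such that $x_N=x_M=0$ and $\psi(x_n)>0$ whenever $x_n\ne0$. Its *height* is $\max_n\|x_n\|$.

**Lemma 3.** *Let $B$ be mixing. Suppose that there are loops of heights $H_k$ starting at indices $N_k\to\infty$. Then there is a test functional such that, for every $N$, (4) has a trajectory with $x_N=0$ that returns to $0$ infinitely often and satisfies $\limsup\|x_n\|\ge\liminf H_k$.*

*Proof.* Passing to a subsequence, assume that the loops occupy disjoint intervals of indices. Let $\psi_k$ be the functional of the $k$-th loop and $F_k$ the finite set of its nonzero points. Choose surjective linear isometries $U_k$ successively so that, for all $j<k$,
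$$\psi_j(U_j^{-1}U_kx)\le\psi_k(x)\quad(x\in F_k),\qquad \psi_k(U_k^{-1}U_jx)\le\psi_j(x)\quad(x\in F_j).$$
This is possible because the right sides are positive, while the left sides tend to zero as $U_k$ runs through the sequence in the definition of mixing.

Then $\phi=\sup_k\psi_k\circ U_k^{-1}$ is a test functional, and $\phi(U_kx)=\psi_k(x)$ for $x\in F_k\cup\{0\}$. At these points $(U_k^{-1})^*\partial\psi_k(x)\subset\partial\phi(U_kx)$. Since $JU_k=(U_k^{-1})^*J$, the image of the $k$-th loop under $U_k$ is a trajectory for $\phi$. Run through these images for all $k$ with $N_k\ge N$, and take $x_n=0$, $y_n=0$ at the remaining indices. □

**Lemma 4.** *Let $Y$ be a closed subspace of $B$ that is not superreflexive, and let $L\in\mathbb N$ and $R,\eta>0$. There is a rule that answers successive vectors $v_0,\dots,v_{L-1}\in B$ of norm at most $R$ by functionals $f_0,\dots,f_{L-1}$ of norm at most $1$, with $f_i$ depending only on $v_0,\dots,v_i$, so that*
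$$\langle f_i,v_i\rangle\ge0,\qquad \langle f_j,v_i\rangle\le\langle f_i,v_i\rangle+\eta\quad(j>i). \tag{8}$$
*Moreover, there is $z\in Y$, depending on the $v_i$, with $\|z\|\le1$ and $\langle f_i,z\rangle=1/4$ for all $i$.*

*Proof.* By James's theorem [15], for every $M$ there are $z_1,\dots,z_M$ in the unit ball of $Y$ and $e_1,\dots,e_M$ in the unit ball of $Y^*$ such that $\langle e_k,z_l\rangle$ equals $3/4$ for $k\le l$ and $0$ for $k>l$. Extend the $e_k$ to $B$ without increasing their norms, and put $h_k=(2e_k-e_1)/3$. Then $\|h_k\|\le1$, and $\langle h_k,z_l\rangle$ equals $1/4$ for $k\le l$ and $-1/4$ for $k>l$.

Partition $[-R,R]$ into $D$ intervals of length at most $\eta$, each contained in $[0,R]$ or in $[-R,0)$. Take $M=(2D)^L$ and $I_0=\{1,\dots,M\}$.

Given $v_i$, choose $I\subset I_i$ with $|I|\ge|I_i|/D$ such that the numbers $\langle h_k,v_i\rangle$, $k\in I$, lie in one interval of the partition. If they are nonnegative, put $k=\min I$ and $f_i=h_k$. Otherwise put $k=\max I$ and $f_i=-h_k$. Let $I_{i+1}=I\setminus\{k\}$.

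By induction $|I_i|\ge(2D)^{L-i}$. Clearly $\langle f_i,v_i\rangle\ge0$, and for $l\in I_{i+1}$ we have
$$|\langle h_l,v_i\rangle|\le\langle f_i,v_i\rangle+\eta,\qquad \langle f_i,z_l\rangle=1/4.$$
This gives (8), and we can take $z=z_l$ for any $l\in I_L$. □

## 4. Proof of Theorem 1

If $B$ is uniformly convex, Theorem 4(a) applies to
$$\varepsilon_n=n^{-1/2},\qquad \alpha_n=\tfrac12\max\{\varepsilon_n,\sqrt{\varkappa(\varepsilon_n)}\}.$$
So statement 1 implies statements 2 and 3.

Now suppose that $B$ is not uniformly convex, so that $\theta=\varkappa(0+)/100>0$. Fix a schedule, an index $N$ and a number $K$. We construct a loop starting at $N$ of height greater than $K$.

By Lemma 1(a) and (c), choose $\beta$ such that $T=T(\beta)$ is finite and $\theta W_T>K$. The numbers $s_n$, $N<n<T$, are nonzero. Hence there is $\tau\in(0,1/2]$ with
$$|s_n|\ge16\tau\theta W_n\qquad(N<n<T).$$
Take $e,g$ from Lemma 2 for these $\tau$ and $\theta$. Put $x_N=0$ and $y_n=g_{\chi_n}$ for $N\le n<T$. The recursion in (4) gives
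$$Jx_n=\theta W_ne+s_ng\qquad(N\le n\le T).$$

In particular, $Jx_T=\theta W_Te$ and $\|x_T\|>K$. Apply Lemma 1(b) from the index $T$. It gives $\nu\in(0,\theta]$ such that the constant choice $y_n=\nu e$ brings the sequence back to $0$ along the ray through $x_T$.

Let $\psi$ be the functional (7) with these $\beta$ and $\nu$. It is a weakly continuous test functional, and $y_N\in\partial\psi(0)$. At all nonzero points of the sequence, Lemma 2(b) and (c) give $y_n\in\partial\psi(x_n)$ and $\psi(x_n)>0$. We have obtained the required loop.

Since $N$ and $K$ are arbitrary, statement 2 fails. If $B$ is mixing, Lemma 3 with $H_k\to\infty$ gives the last assertion of the theorem. □

## 5. Proof of Theorem 2

If (5) holds, then $\varkappa(0+)=0$ and Theorem 4(a) applies.

Suppose that (5) fails. Then there is $\gamma\in(0,1]$ such that $\varkappa(\varepsilon_N)\ge100\gamma\alpha_N$ for infinitely many $N$. By Lemma 3, it suffices to construct, for every sufficiently large such $N$, a loop of height at least $\gamma/2000$ starting at $N$. Put
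$$\varepsilon=\varepsilon_N,\qquad \alpha=\alpha_N,\qquad L=\lfloor(200\alpha\varepsilon)^{-1}\rfloor.$$
Use Lemma 2 with $\tau=\varepsilon$, $\theta=\gamma\alpha\le0.01$ and $\beta=0$. Since $a+b\le1$, we have $L\le N/200$. Hence, for large $N$,
$$L\alpha\varepsilon\ge\tfrac1{400},\qquad (L+2)\alpha\varepsilon\le0.01,\qquad 0.99\varepsilon\le\varepsilon_n\le\varepsilon\quad(N\le n\le N+L+2). \tag{9}$$

*The ascent.* Put $x_N=0$ and $y_N=g_{-1}/2$, which belongs to $\partial\psi(0)$. For $n>N$ put $\chi_n=(-1)^{n-N-1}$ and $y_n=g_{\chi_n}$. Then $Jx_n=\lambda_ne+\chi_nr_ng$, where
$$\lambda_{N+1}=\theta\varepsilon/2,\quad r_{N+1}=\varepsilon/2,\qquad \lambda_{n+1}=\pi_n\lambda_n+\theta\varepsilon_n,\quad r_{n+1}=\varepsilon_n-\pi_nr_n.$$
The last recursion gives
$$|r_{n+1}-\varepsilon_n/2|\le|r_n-\varepsilon_{n-1}/2|+(\varepsilon_{n-1}-\varepsilon_n)/2+\alpha\varepsilon^2/2.$$
Together with (9), this yields, for $N<n\le N+L+1$,
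$$0.4\varepsilon\le r_n\le0.6\varepsilon,\qquad 0<\lambda_n\le(n-N)\theta\varepsilon\le0.01.$$
Thus $r_n\ge16\tau\lambda_n$, and Lemma 2(c) applies to all these points. Also,
$$\lambda_{N+L}\ge0.99\,L\theta\varepsilon/2\ge\gamma/1000.$$

*The turn.* Choose $T\in(N,N+L]$ maximizing
$$w_n=|\langle g,x_n\rangle|+5\langle e,x_n\rangle.$$
By Lemma 2(a), for large $N$,
$$6\|x_T\|\ge w_T\ge w_{N+L}\ge5(\gamma/1000-\varepsilon).$$
So for large $N$ we have $\|x_T\|\ge\gamma/2000$ and $\lambda_T\ge10\varepsilon$.

Keep the sequence up to $x_T$ and redefine it afterwards. Put
$$h=\chi_Tg+5e,\qquad r'=\varepsilon_{T+1}/\pi_{T+1},\qquad \mu=(r'-r_{T+1})/\varepsilon_T.$$
Then $0.99\varepsilon\le r'\le1.02\varepsilon$ and $0.39\varepsilon\le\mu\varepsilon_T\le0.62\varepsilon$. The choice $y_T=g_{\chi_T}+\mu h$ gives
$$Jx_{T+1}=\lambda'e+\chi_{T+1}r'g,\qquad \lambda'=\lambda_{T+1}-5\mu\varepsilon_T\in(0,0.01].$$
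Lemma 2(c) applies to this point too. Moreover, by Lemma 2(a),
$$\lambda'+r'\le\lambda_T+(0.01-1.95+1.02)\varepsilon\le\lambda_T-r_T\le\langle e,x_T\rangle. \tag{10}$$

*The descent.* Take $y_{T+1}=g_{\chi_{T+1}}$. By the choice of $r'$,
$$Jx_{T+2}=(\pi_{T+1}\lambda'+\theta\varepsilon_{T+1})e.$$
From here Lemma 1(b) leads to $0$ with $y_n=\nu e$ for some $\nu\in(0,\theta]$.

Every point $x$ after $x_T$ has $\|x\|\le\lambda'+r'$ and $\chi_T\langle g,x\rangle\le0$. By (10) it satisfies $\langle h,x\rangle\le w_T$. The same inequality holds at the earlier points by the choice of $T$, and equality holds at $x_T$. Consequently each $y_n$ is a subgradient at $x_n$ of
$$\psi(x)+\mu\max\{0,\langle h,x\rangle-w_T\}.$$
This functional is convex, weakly continuous and nonnegative. It vanishes at $0$ and is positive at the nonzero points of the sequence. Its Lipschitz constant is at most $1.01+6\mu<5$. We have obtained the required loop. □

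## 6. Proof of Theorem 3

Call a functional *elementary* if it has the form $F(\langle g_1,x\rangle,\dots,\langle g_r,x\rangle)$, where $g_j\in B^*$ and $F\ge0$ is convex with a bounded Lipschitz gradient.

*One excursion.* Let $\phi$ be elementary with $\phi(p)=0$, and let $m>0$, $K$ and $N$ be given. We construct an elementary $\psi$ with $\|\psi'\|\le1$ and a point $p'$ such that
$$\|p'-p\|\le m,\qquad \phi(p')=\psi(p')=0,$$
and such that the trajectory for $\phi+m\psi$ with $x_N=x_0$ contains a point of norm greater than $K$.

Let $Y$ be the common kernel of the functionals occurring in $\phi$. It has finite codimension, so it is not superreflexive. Choose $L$ with $mW_{N+L}/4>K+\|x_0\|$, and apply Lemma 4 with
$$\eta=\frac{m}{4(4L+1)},\qquad R=\|p\|+\|x_0\|+L(m+\sup\|\phi'\|).$$
Let $\xi_0,\dots,\xi_{L-1}$ be independent random variables with a smooth density supported in $[-\eta,\eta]$.

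Put $x_N=x_0$ and proceed for $i=0,\dots,L-1$. Let $f_i$ be the answer to $v_i=x_{N+i}-p$, and define
$$\ell_i(x)=\langle f_i,x-p\rangle+4\eta(L-i),\qquad \psi_i(x)=\mathbb E\max\{0,\ \ell_0(x)+\xi_0,\dots,\ell_i(x)+\xi_i\}.$$
Each $\psi_i$ is elementary and $\|\psi_i'\|\le1$. Obtain $x_{N+i+1}$ by one step of (4) for $\phi+m\psi_i$. The definition of $R$ ensures that $\|v_i\|\le R$ throughout. Finally, put $\psi=\psi_{L-1}$.

By (8), at the point $x_{N+i}$ we have $\ell_i\ge4\eta$ and $\ell_j\le\ell_i-3\eta$ for $j>i$. So near this point, whatever the values of the $\xi_j$, the maximum defining $\psi$ is attained neither by $0$ nor by a term with $j>i$. Hence
$$\psi'(x_{N+i})=\psi_i'(x_{N+i})\in\operatorname{conv}\{f_0,\dots,f_i\}.$$
In particular, the constructed points form the trajectory for $\phi+m\psi$.

Take $z\in Y$ from Lemma 4. Every value of $\phi'$ annihilates $z$, so
$$\langle Jx_{n+1},z\rangle=\pi_n\langle Jx_n,z\rangle-m\varepsilon_n/4\qquad(N\le n<N+L).$$
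Therefore $\|x_{N+L}\|\ge mW_{N+L}/4-\|x_0\|>K$.

Put $p'=p-mz$. Then $\phi(p')=0$ because $z\in Y$. Also $\ell_i(p')\le-m/4+4\eta L=-\eta$ for every $i$, so $\psi(p')=0$.

*One functional for all excursions.* Enumerate all pairs $(N,K)$ of integers $\ge2$ as $(N_k,K_k)$. Start from $\phi_0=0$, $p_0=0$ and $m_1=1/2$. Apply the preceding construction to $\phi_{k-1},p_{k-1},m_k,K_k,N_k$, obtaining $\psi^{(k)}$ and $p_k$. Put $\phi_k=\phi_{k-1}+m_k\psi^{(k)}$.

The map $u\mapsto\phi_k'(J^*u)$ is norm continuous, since $\phi_k$ is elementary and $J^*$ is norm-to-weak continuous. The trajectory for $\phi_k$ started at $N_k$ exceeds $K_k$ in norm after finitely many steps. Hence there is $\gamma_k>0$ such that this remains true for every gradient within $\gamma_k$ of $\phi_k'$ in the supremum norm. Put $m_{k+1}=\frac12\min\{m_k,\gamma_k\}$.

Since $\|p_k-p_{k-1}\|\le m_k$, the $p_k$ converge to a point $p$. We have $\psi^{(j)}(p_k)=0$ for $k\ge j$, and so $\psi^{(j)}(p)=0$ for all $j$. Thus
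$$\phi=\sum_km_k\psi^{(k)}$$
is finite, convex and nonnegative, and $\phi(p)=0$. Its derivative is a uniform limit of Lipschitz maps, and
$$\|\phi'\|\le1,\qquad \|\phi'-\phi_k'\|\le2m_{k+1}\le\gamma_k.$$
This proves assertions 1–3.

Failure of superreflexivity is preserved by renorming. Conversely, a superreflexive space has an equivalent norm that is uniformly convex and uniformly smooth ([12], [11, Chapter IV]), and Theorem 1 applies to this norm. □

## 7. Proof of Theorem 4

We treat (a) and (b) together. Put $u_n=Jx_n$ and
$$V(u,v)=\tfrac12\|u\|^2-\langle u,v\rangle+\tfrac12\|v\|^2,\qquad V_n=V(u_n,x^*).$$
We use the standard inequalities
$$\tfrac12(\|u\|-\|v\|)^2\le V(u,v)\le\tfrac12(\|u\|+\|v\|)^2,\qquad V(Jx,v)\le\langle Jx-Jv,x-v\rangle.$$
If $V(Jv_n,v)\to0$, then $\|v_n\|\to\|v\|$ and $\langle Jv_n,v_n+v\rangle\to2\|v\|^2$. By local uniform convexity and the last inequality above,
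$$V(Jv_n,v)\to0\iff v_n\to v. \tag{11}$$
In particular $J^*$ is norm continuous, so the search in (6) terminates.

*The basic inequality.* Take $N_0$ so large that $\Delta_n\le1$ for $n\ge N_0$. If $\|x_n\|\le K$, then $\|\bar x_n\|\le2K+\|x^*\|+1$. Hence $k_n$ and $\|d_n\|$ are bounded by a constant $D(K)$.

Let $v\in\Omega$ and $w\in Av$. The characterization of the metric projection together with (2), and the definition of $k_n$, give
$$\langle j_n,\bar x_n-v\rangle\ge-\Delta_n,\qquad \langle d_n,x_n-\bar x_n\rangle\ge\alpha_n\|x_n-\bar x_n\|.$$
Convexity of $V(\cdot,v)$ gives $V(u_{n+1},v)\le V(u_n,v)-\varepsilon_n\langle d_n,x_{n+1}-v\rangle$. Put $E_n=\langle d_n,x_n-x_{n+1}\rangle\ge0$. Using (2) and the monotonicity of $A$, we obtain
$$\begin{aligned}V(u_{n+1},v)\le{}&V(u_n,v)-\varepsilon_n\langle w,\bar x_n-v\rangle\\&-\alpha_n\varepsilon_n\big(\langle J\bar x_n,\bar x_n-v\rangle+\|x_n-\bar x_n\|\big)+\varepsilon_n(C\Delta_n+E_n),\end{aligned} \tag{12}$$
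where $C$ depends on $K$ and $\|v\|$ but not on $n$.

Now take $v=x^*$, and let $w=w^*$ be as in (1). Since $\langle w^*,\bar x_n-x^*\rangle\ge-\|w^*\|\Delta_n$, we get
$$V_{n+1}\le V_n-\alpha_n\varepsilon_n(G_n-\xi_n), \tag{13}$$
where
$$G_n=\langle J\bar x_n,\bar x_n-x^*\rangle+\|x_n-\bar x_n\|,\qquad \xi_n=\big((C+\|w^*\|)\Delta_n+E_n\big)/\alpha_n.$$

In case (b) we have $E_n\le\alpha_n^2$ and $\hat\alpha_n\le\alpha_n\le\hat\alpha_N$. In case (a) we use the Alber–Notik inequality ([2]; see also [1])
$$\langle u-u',J^*u-J^*u'\rangle\le8\|u-u'\|^2+c\,\rho_{B^*}(\|u-u'\|),$$
in which $c$ depends only on a bound for $\|u\|$ and $\|u'\|$. Recall that $\rho_{B^*}(\tau)\ge\tau^2/3$ for $\tau\le1$, and that $\rho_{B^*}(t\tau)\le c_0t^2\rho_{B^*}(\tau)$ for $t\ge1$ with an absolute constant $c_0$ [13]. These facts give $E_n\le C'(K)\varkappa(\varepsilon_n)$.

Thus in both cases, for each $K$, we can choose $N_0$ so that $\xi_n\le1$ whenever $n\ge N\ge N_0$ and $\|x_n\|\le K$.

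*Boundedness.* Put
$$K_0=1+(1+\|x^*\|)^2,\qquad K_1=\max\{R,K_0+D(K_0)\},\qquad K=K_1+2\|x^*\|,$$
and choose $N_0$ for this $K$. Note that
$$G_n\ge\|\bar x_n\|^2-(1+\|x^*\|)\|\bar x_n\|+\|x_n\|\ge\|x_n\|+1-K_0. \tag{14}$$

We show by induction that $V_n\le\frac12(K_1+\|x^*\|)^2$, which implies $\|x_n\|\le K$. This holds for $n=N$. If it holds for $n$ and $\|x_n\|\ge K_0$, then $V_{n+1}\le V_n$ by (13) and (14). If instead $\|x_n\|<K_0$, then $\|x_{n+1}\|\le K_1$. In both cases it holds for $n+1$.

For test functionals we have $x^*=0$, $w^*=0$ and $\|y_n\|\le5$, so $K$ and $N_0$ do not depend on the functional. This proves the a priori bound in (a).

*The steps in case* (b). Suppose that $t_n$ is bounded. Then $\sum\varepsilon_n<\infty$, so $u_n$ converges in norm, and $\inf\alpha_n>0$. The points $u_n-2\varepsilon_nd_n$ have the same limit as $u_n$. By continuity of $J^*$, the value $2\varepsilon_n\le1$ satisfies (6) for large $n$. This contradicts the choice of $\varepsilon_n$. Hence $t_n\to\infty$, and
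$$\sum\alpha_n\varepsilon_n\ge\int_N^\infty\hat\alpha_{\lfloor t\rfloor}\,dt=\infty.$$
In both cases, therefore, $\alpha_n$ decreases to $0$, $\sum\alpha_n\varepsilon_n=\infty$ and $\xi_n\to0$.

*Averaging.* Fix $\eta>0$ and put $\gamma=\eta/(2K_0)$. Split a tail of the indices into consecutive blocks $I_i=[m_i,m_{i+1})$ such that $S_i=\sum_{n\in I_i}\alpha_n\varepsilon_n$ lies in $[\gamma,2\gamma]$. Put
$$z_i=S_i^{-1}\sum_{n\in I_i}\alpha_n\varepsilon_n\bar x_n.$$
Multiply (12) by $\alpha_n$ and sum over $I_i$. Since $\alpha_n$ is nonincreasing and $V\ge0$, we obtain
$$S_i\langle w,z_i-v\rangle\le\alpha_{m_i}V(u_{m_i},v)+O(\alpha_{m_i}S_i),$$
and the right side tends to zero.

Every weak cluster point $z$ of $(z_i)$ lies in $\Omega$ by (2). It therefore satisfies $\langle w,v-z\rangle\ge0$ for all $v\in\Omega$ and $w\in Av$. The sum of $A$ and the normal cone operator of $\Omega$ is maximal monotone [17], so $z$ solves (1). Since $x^*$ has minimal norm in the convex set of solutions, $\langle Jx^*,z-x^*\rangle\ge0$. Thus
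$$\liminf_i\,\langle Jx^*,z_i-x^*\rangle\ge0. \tag{15}$$

*Convergence.* We have
$$G_n\ge H_n+\langle Jx^*,\bar x_n-x^*\rangle,\qquad H_n=V(J\bar x_n,x^*)+\|x_n-\bar x_n\|.$$
By (11), there is $\delta>0$ such that $V_n\ge\eta$ implies $H_n\ge\delta$. By (13) and (14), $V_n$ increases by at most $2K_0\gamma=\eta$ over any part of a block.

If $V_n<\eta$ for some $n\in I_i$, then $V_{m_{i+1}}\le2\eta$. Otherwise, for large $i$, (13) and (15) give $V_{m_{i+1}}\le V_{m_i}-\delta\gamma/2$. So for all large $i$,
$$V_{m_{i+1}}\le\max\{2\eta,\ V_{m_i}-\delta\gamma/2\}.$$
Eventually $V_{m_i}\le2\eta$, and hence $\limsup V_n\le3\eta$. Since $\eta$ is arbitrary, (11) gives $x_n\to x^*$. □

**Remark 1.** In $L^p(0,1)$ with $2\le p<\infty$, the convergent power schedules with $a,b>0$ and $a+b\le1$ are exactly those with $b>(p-1)a$. The assumptions of [1] require in addition $(p-1)(a+b)<1$.

**Remark 2.** Let $X$ be the $\ell^2$-sum of the planes $(\mathbb R^2,\|\cdot\|_k)$, $k\ge2$, and let $B=\ell^2(X)$. This space is isomorphic to a Hilbert space. It is smooth, locally uniformly convex and mixing, but not uniformly convex. So no schedule is convergent in $B$, while the backtracking rule (6) succeeds.

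**Remark 3.** The counterexamples in Theorems 1 and 2 are nonsmooth and use particular subgradients, as the method of [1] permits. The counterexample in Theorem 3 involves no such choice. We have not settled whether a convergent schedule forces uniform convexity of the given norm in superreflexive spaces that are not mixing.
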